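\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Learning-Augmented Online TRP in Any Metric:\\ Randomized Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online traveling repairperson problem, requests arrive over time in a metric space and the objective is the sum of their completion times. Without predictions, the best known competitive ratio is $1+2/\ln 3\approx2.821$, and the best known lower bound for randomized algorithms is $7/3$. Guragain and Sharma studied the model in which each request has a predicted location but an unknown arrival time. Their algorithm is limited to a line and needs to know the prediction error.

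We first raise the randomized lower bound without predictions to $1+\sqrt2\approx2.414$, already on a line. We then prove that, with perfect location predictions, there is a randomized $2.495$-competitive algorithm in every metric space and for any number of servers. With imperfect predictions we obtain the ratio $\min\{2.5+O(\eta),4\}$, where $\eta$ is the total location error divided by the optimal average completion time. The algorithm does not know $\eta$. Our upper bounds hold against an oblivious adversary and assume exactly one prediction per request. They come from a minimax argument and carry no bound on running time.
\end{abstract}

\section{Introduction}

In the {\em online traveling repairperson problem} (TRP), a unit-speed server starts at an origin and must visit requests that appear over time. It pays the sum of the times at which the requests are served. In the {\bf\em original} model, nothing is known about a request until it arrives. In the {\bf\em prediction} model, which belongs to the learning-augmented framework \cite{LV}, the server starts with a predicted location for every request. The arrival times remain hidden.

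Guragain and Sharma \cite{GS} were the first to study online TRP in the prediction model. On a line, they state a deterministic ratio of $2+\sqrt3\approx3.732$ for perfect predictions. They also state the ratio $\min\{3.732+4\delta,4\}$ when the maximum error is a known fraction $\delta$ of the length of the line. They ask whether such results hold in any metric, and whether the knowledge of the error can be dropped.

Behind these questions lies a more basic one. The randomized algorithm of \cite{BKL} ignores predictions and is $2.821$-competitive in every metric. Can predicted locations be used to do better? The natural approach is to follow an optimal tour of the predicted locations. But the arrival times can force the offline optimum to use a completely different order, and in a general metric a tour does not pass its earlier stops again.

\vspace{1mm}
\noindent{\bf Our Results.}
All our results concern randomized algorithms against an oblivious adversary. Table~\ref{table:results} compares them with earlier work.
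\begin{itemize}
\item In the original model, no randomized algorithm for one server has ratio below $1+\sqrt2$, even on a line. The best previous bound in any metric was $7/3$ \cite{KPPS}. ({\bf Section~\ref{section:lower}})

\item For an input drawn from a known, finitely supported and arbitrarily correlated distribution, we give an explicit algorithm. With perfect predictions, the expected completion time of each request is at most $2.495$ times its expected completion time in the offline optimum. ({\bf Section~\ref{section:prior}})

\item With perfect predictions and adversarial arrival times, there is a $2.495$-competitive algorithm in any metric and for any number of servers. ({\bf Section~\ref{section:perfect}})

\item With arbitrary, unknown location errors, there is a $\min\{2.5+O(\eta),4\}$-competitive algorithm in the same generality. Here $\eta$ is the total error divided by the optimal average completion time. ({\bf Section~\ref{section:imperfect}})
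\end{itemize}
This answers the two questions of \cite{GS} for randomized algorithms. The last two results are existence results, and we make no claim about computational cost. Also, since $2.495>1+\sqrt2$, we do not prove that the optimal ratios of the two models differ. We prove that perfect predictions beat every known guarantee for the original model and come within $0.081$ of its lower bound.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
{\bf Paper} & {\bf Competitive Ratio} & {\bf Model} & {\bf Metric}\\
\midrule
\cite{FS} & $\ge1+\sqrt2$, deterministic & Original & line\\
\cite{KPPS} & $\ge7/3$, randomized & Original & general\\
{\bf This paper} & $\ge1+\sqrt2$, randomized & Original & line\\
\midrule
\cite{MS} & $3.877$, deterministic & Original & any\\
\cite{BKL} & $2.821$, randomized & Original & any\\
\cite{GS} & $\min\{3.732+4\delta,4\}$, deterministic & Prediction, known error & line\\
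{\bf This paper} & $2.495$, randomized & Prediction, no error & any\\
{\bf This paper} & $\min\{2.5+O(\eta),4\}$, randomized & Prediction, unknown error & any\\
\bottomrule
\end{tabular}
\caption{Lower and upper bounds for online TRP. The analysis in \cite{GS} uses a per-request benchmark; see Section~\ref{section:model}.}
\label{table:results}
\end{table}

\vspace{1mm}
\noindent{\bf Related Work.}
Feuerstein and Stougie \cite{FS} gave a deterministic ratio of $9$ on a line and the deterministic lower bound $1+\sqrt2$. In general metrics, the deterministic ratio was lowered to $5.829$ \cite{KPPS}, $5.14$ \cite{HJ}, $4$ \cite{BKL}, and recently $3.877$ \cite{MS}. The randomized ratio was lowered to $3.874$ \cite{KPPS}, $3.641$ \cite{HJ}, and $2.821$ \cite{BKL}. These randomized algorithms use geometrically growing phases with a random offset, a device also used in scheduling \cite{CPSSSW}. We keep this structure. Their tours, however, are planned only for requests that have arrived, while ours also include requests that have not.

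For the makespan objective, predicted locations were studied on a line in \cite{GLS} and in more general spaces in \cite{BEGHLSX}. Exactly known locations were studied in \cite{BEHX}.

Acting on a sample from the posterior distribution is Thompson's idea \cite{Thompson}; see \cite{RV} for its analysis in learning. Kesselheim, Molinaro, Patton, and Singla \cite{KMPS} derive worst-case competitive ratios for set cover, load balancing and matching by tracking the posterior of the offline optimum and applying the minimax principle \cite{Yao}. We follow this general route. What is new here is the routing rule and the analysis of the visits that it makes too early.

\section{Model, Definitions, and Notations}
\label{section:model}

\noindent{\bf Model.}
We work in a metric space in which every two points are joined by a shortest path, and we fix one such path for each pair. We write $|x|$ for the distance of $x$ from the origin $o$. Time is continuous. There are $k\ge1$ servers, which start at $o$ and move at speed at most $1$. An input $\R$ consists of requests $r_1,\dots,r_n$, where $r_i$ arrives at location $a_i$ at time $t_i\ge0$. Its completion time is the first time, not before $t_i$, at which a server is at $a_i$.

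\vspace{1mm}
\noindent{\bf Competitive Ratio.}
The {\em history} at time $T$ is $H_T(\R)=\{(i,a_i,t_i):t_i\le T\}$. A deterministic online algorithm assigns a schedule to each input, so that inputs with the same history at time $T$ receive the same schedule on $[0,T]$. A randomized algorithm is a distribution over deterministic ones.

Let $ON(r_i)$ be the completion time of $r_i$ under algorithm $ON$, and let $ON(\R)=\sum_iON(r_i)$. For each input we fix an optimal offline schedule, which must respect the arrival times. Its completion times are $C_i=C_i(\R)$, and its cost is $OPT(\R)=\sum_iC_i$. Clearly
\begin{equation}\label{eq:basic}
C_i\ge\max\{t_i,|a_i|\}.
\end{equation}
The algorithm is {\em $c$-competitive} if $\E[ON(\R)]\le c\cdot OPT(\R)$ for every $\R$.

This is the standard definition. The analysis in \cite{GS}, including its lower bound of $3$, instead compares each single request with the larger of its arrival time and its position on an optimal tour that ignores arrival times. The two measures differ. For requests at $-1$ and $+1$ arriving at times $3$ and $1$, we have $OPT=4$, while for the tour that goes left first these benchmarks sum to $6$. We do not use the bounds of \cite{GS}.

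\vspace{1mm}
\noindent{\bf Prediction Model.}
At time $0$ the algorithm receives points $p_1,\dots,p_n$, one for each request, and so it knows $n$. When $r_i$ arrives, the algorithm learns $i$ and $a_i$. The predictions are {\em perfect} if $a_i=p_i$ for all $i$. In the original model, neither $n$ nor the points $p_i$ are given.

\vspace{1mm}
\noindent{\bf Prediction Error.}
Let $\Delta_i$ be the distance between $a_i$ and $p_i$. When $OPT(\R)>0$, we define
\[
\eta=\frac{\sum_i\Delta_i}{OPT(\R)/n}.
\]

\section{$(1+\sqrt2)$-Competitive Randomized Lower Bound}
\label{section:lower}

In this section $k=1$. The deterministic adversary of \cite{FS} waits until the server has moved to one side and then releases many requests on the other. An oblivious adversary cannot see the server. We therefore repeat this step on a fixed timetable and show that departing from the timetable does not pay on average.

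\begin{theorem}[{\bf lower bound}]
\label{theorem:lower}
In the original model with one server on a line, no randomized algorithm is $c$-competitive for any $c<1+\sqrt2$.
\end{theorem}
\begin{proof}
Let $\rho=1+\sqrt2$, so that $\rho^2=2\rho+1$. Fix integers $N,M\ge2$. {\em Batch $j$} consists of $M^j$ requests arriving at time $\rho^j$ at the point $(-\rho)^j$. For $1\le j\le N$, the input $\R_j$ consists of batches $1,\dots,j$. An offline server can serve batch $j$ at time $\rho^j$ and then sweep over all earlier batches by time $3\rho^j$. Hence
\begin{equation}\label{eq:optlb}
OPT(\R_j)\le M^j\rho^j\Big(1+\frac3{M-1}\Big).
\end{equation}

Fix a deterministic algorithm, and let $c_j$ be the time at which it serves batch $j$ on input $\R_j$. We claim that
\begin{equation}\label{eq:average}
\sum_{j=1}^N c_j/\rho^j\ge(N-1)\rho.
\end{equation}
We may assume that every $c_j$ is finite. Write $c_j=\rho^j(\rho+g_j)$.

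On input $\R_j$, the server is at $(-\rho)^j$ at time $c_j$. So at time $\rho^{j+1}$ it is within distance $\rho^j|g_j|$ of that point. The runs on $\R_j$ and $\R_{j+1}$ agree before time $\rho^{j+1}$, and by continuity also at that time. Batches $j$ and $j+1$ are at distance $\rho^{j+1}+\rho^j$ from each other. Therefore
\[
c_{j+1}\ge\rho^{j+1}+(\rho^{j+1}+\rho^j)-\rho^j|g_j|=\rho^{j+2}-\rho^j|g_j|,
\]
that is, $g_{j+1}\ge-|g_j|/\rho$. Also, $c_1\ge\rho$ gives $g_1\ge-\sqrt2$.

Let $G^+=\sum_j\max\{g_j,0\}$ and $G^-=\sum_j\max\{-g_j,0\}$. Summing these bounds gives $G^-\le\sqrt2+(G^++G^-)/\rho$. Since $\rho-1=\sqrt2$, this rearranges to $G^-\le\rho+G^+/\sqrt2$. Thus $\sum_jg_j=G^+-G^-\ge-\rho$, which is \eqref{eq:average}.

For a randomized algorithm, take expectations in \eqref{eq:average}. Some $j$ then has $\E[c_j]\ge(1-1/N)\rho^{j+1}$. Since $ON(\R_j)\ge M^jc_j$, inequality \eqref{eq:optlb} shows that the ratio is at least $\rho(1-1/N)/(1+3/(M-1))$. Let $N,M\to\infty$.
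\end{proof}

This proof hides the number of requests, so it does not apply to the prediction model. There we have only the following simple bounds.

\begin{observation}
\label{obs:lower}
With one server on a line, every randomized algorithm has ratio at least $3/2$ with perfect predictions, and at least $2$ if errors up to any fixed $\Delta>0$ are allowed.
\end{observation}
\begin{proof}
Place requests at $\pm1$. A uniformly random one arrives at time $1$ and the other at time $3$, so $OPT=4$. A server that is at $x\in[-1,1]$ at time $1$ pays at least $6-2x$ in one case and $6+2x$ in the other. For the second bound, predict a single request at $o$ and release it at time $\Delta$ at a uniformly random one of $\pm\Delta$. Then $OPT=\Delta$, and the expected online cost is at least $2\Delta$.
\end{proof}

\section{Algorithm for a Known Input Distribution}
\label{section:prior}

Fix the predictions $p_1,\dots,p_n$. In this section the input $\R$ is drawn from a known distribution $\pi$ with finite support. We assume no independence between requests, and the predictions may be wrong. Section~\ref{section:perfect} removes the distribution.

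\vspace{1mm}
\noindent{\bf Highlevel Overview.}
The algorithm works in phases $[T,4T]$, and we name each phase by its start time $T$. At time $T$ it samples a complete input that is consistent with the history. It then follows an initial part of the optimal schedule of the sample, delayed by $T$, and returns to $o$.

For a request that has already arrived, using the sample in place of the true input costs nothing in expectation. For one that has not, the server may come too early. But the true input and the sample are exchangeable, and the delay leaves a margin of $T$. For a correctly predicted request, gains and losses therefore cancel unless its two optimal completion times differ by more than $T$. We charge the remaining loss mainly to $C_i-|a_i|$. This amount is available because the return trip from $a_i$ takes time $|a_i|$ rather than $C_i$.

\begin{algorithm}[t]
\small
\begin{algorithmic}[1]
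\STATE draw $\omega$ uniformly from $[0,1)$.
\FOR{each time $T=4^{j+\omega}$, $j\in\mathbb Z$}
\STATE draw a fresh sample $\R'$ from $\pi$ conditioned on $H_T(\R')=H_T(\R)$; let $a_i'$ and $C_i'$ be its locations and optimal completion times.
\STATE $U\leftarrow\{i: C_i'+|a_i'|\le3T$, and $r_i$ has arrived or $a_i'=p_i\}$.
\STATE each server takes the indices in $U$ that it serves in the optimal schedule of $\R'$, in the same order. It moves along the fixed shortest paths, waiting if necessary, so as to be at $a_i'$ at time $T+C_i'$.
\STATE each server returns to $o$ and waits until time $4T$.
\ENDFOR
\end{algorithmic}
\caption{Algorithm for a known distribution $\pi$}
\label{algorithm:prior}
\end{algorithm}

Algorithm~\ref{algorithm:prior} is well defined. Line 5 is feasible by the triangle inequality, and the definition of $U$ lets every server return by time $4T$. Since $\pi$ has finite support, the servers stay at $o$ in all sufficiently early phases. In all sufficiently late phases, $\R'=\R$ and $U$ contains every index. If a phase starts with a history of probability zero, the algorithm stops using phases and serves the requests in order of arrival by round trips from $o$. So its cost is finite on every input.

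\begin{theorem}
\label{theorem:prior}
Let $\R$ be drawn from a finitely supported distribution $\pi$. In any metric and for any $k\ge1$, Algorithm~\ref{algorithm:prior} satisfies, for every $i$,
\[
\E[ON(r_i)]\le\E\big[\,2.495\,C_i+1.5\,t_i\,\ind{a_i\ne p_i}\,\big].
\]
\end{theorem}

\subsection{A Potential for One Request}

Fix $i$ and drop the index. Thus $a,t,C$ refer to the true input, $a',C'$ refer to the sample, $p$ is the prediction, and we put $d=|p|$. If the request arrives at $o$ at time $0$, it costs nothing. This event is visible in $H_0$, so by conditioning on $H_0$ we may assume that $C>0$ on the support of $\pi$.

Phase $T$ {\em covers} $\R$ if $C+|a|\le3T$, and likewise for $\R'$. Let $T^*$ be the first phase that covers $\R$. Phase $T$ {\em succeeds} if it covers $\R'$ and one of the following holds:
\begin{itemize}
\item $t\le T$; or
\item $a=a'=p$ and $t\le T+C'$.
\end{itemize}
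In both cases $i\in U$ and $a'=a$, so a server is at $a$ at time $T+C'\ge t$. Let $\tau$ be this time for the first phase that succeeds. Then $ON(r_i)\le\tau$. Define
\[
\Phi_T=\begin{cases}
\tau&\text{if a phase before $T$ succeeded,}\\
C+\max\{T,T^*\}&\text{otherwise.}
\end{cases}
\]
Then $\Phi_T=C+T^*$ for all small $T$, and $\Phi_T=\tau$ for all large $T$.

The potential does not change after a success. Suppose that no phase before $T$ succeeded. The quantity $C+\max\{T,T^*\}$ grows by $3T$ in phase $T$ if the phase covers $\R$, and is unchanged otherwise. A success then replaces a value of at least $C+4T$ by $T+C'$. Hence
\begin{equation}\label{eq:K}
\Phi_{4T}-\Phi_T\le K_T:=3T\,\ind{T\text{ covers }\R}-(3T+C-C')\,\ind{T\text{ succeeds}}.
\end{equation}

Let $\G_T$ consist of $\omega$, the history $H_T(\R)$, and the samples of the earlier phases. It determines whether $t\le T$. It also determines whether an earlier phase succeeded, because all earlier visits take place by time $T$. The earlier samples depend on $\R$ only through $H_T(\R)$. Consequently, {\em given $\G_T$, the inputs $\R$ and $\R'$ are independent and identically distributed}.

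\subsection{The Loss in One Phase}

\begin{lemma}
\label{lemma:arrived}
If $t\le T$, then $\E[K_T\mid\G_T]\le0$.
\end{lemma}
\begin{proof}
Condition on $\G_T$. Then $a=a'$ is fixed; let $L=3T-|a|$. The phase covers $\R$ exactly when $C\le L$, and it succeeds exactly when $C'\le L$. These events have the same probability, so the terms $3T$ in \eqref{eq:K} cancel in expectation. What remains is $\E[C'\,\ind{C'\le L}]-\E[C']\Pr[C'\le L]$. This is at most $0$, since conditioning on $C'\le L$ cannot increase the mean of $C'$.
\end{proof}

For a request that has not arrived, we rescale by $T$. Put
\[
s=d/T,\qquad \ell=3-s,\qquad
z=\begin{cases}C/T&\text{if }a=p,\\ \infty&\text{if }a\ne p,\end{cases}
\]
and define $z'$ in the same way from $\R'$. The expected loss is quadratic in the conditional distribution of $z$. We bound it by the expectation of the following nonnegative charge:
\[
b_T(z)=\begin{cases}
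0&\text{if }s>3/2,\\
0.216\cdot\ind{z\le\ell}+1.62\cdot\ind{z>1+s}&\text{if }1\le s\le3/2,\\
0.6\cdot\ind{z\le2}+(1+z/2)\cdot\ind{2<z\le\ell}+1.15\cdot\ind{z>\ell}&\text{if }s<1.
\end{cases}
\]
Here and below, a term whose indicator is zero is zero. Finally, let
\[
\beta_T(\R)=b_T(z)+3\cdot\ind{a\ne p\text{ and }T\text{ covers }\R}.
\]

\begin{lemma}
\label{lemma:future}
If $t>T$, then $\E[K_T\mid\G_T]\le T\cdot\E[\beta_T(\R)\mid\G_T]$.
\end{lemma}
\begin{proof}
All probabilities are conditioned on $\G_T$. The request has arrived in neither input, so \eqref{eq:basic} gives $z,z'\ge\max\{1,s\}$.

If $z'\le\ell$ and $z\le z'+1$, then $a=a'=p$, the phase covers $\R'$, and $t\le C\le T+C'$. So the phase succeeds. On any success we have $3T+C-C'\ge0$, so ignoring the other successes only increases $K_T$. Thus
\[
K_T/T\le J(z,z')+3\cdot\ind{a\ne p\text{ and }T\text{ covers }\R},
\]
where
\[
J(z,z')=3\cdot\ind{z\le\ell}-(3+z-z')\cdot\ind{z'\le\ell,\ z\le z'+1}.
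\]
It remains to show that $\E[J(z,z')]\le\E[b_T(z)]$.

For $x\le y$, let $S(x,y)=J(x,y)+J(y,x)$. Direct substitution gives
\begin{equation}\label{eq:S}
\begin{aligned}
S(x,y)&=0&&\text{if }\ell<x,\\
S(x,y)&\le3\cdot\ind{y>x+1}&&\text{if }x\le\ell<y,\\
S(x,y)&=(3+y-x)\cdot\ind{y>x+1}&&\text{if }y\le\ell.
\end{aligned}
\end{equation}
Since $z$ and $z'$ are independent and identically distributed,
\[
\E[J]=\tfrac12\,\E\big[S(\min\{z,z'\},\max\{z,z'\})\big].
\]

{\bf Case 1: $s>3/2$.} Here $z,z'\ge s>\ell$, so $\E[J]=0$.

{\bf Case 2: $1\le s\le3/2$.} By \eqref{eq:S}, a positive value of $S$ requires $x\le\ell$ and $y>x+1\ge s+1\ge\ell$. Such a value is at most $3$. Let $P=\Pr[z\le\ell]$ and $Q=\Pr[z>1+s]$, so that $P+Q\le1$. Then
\[
\E[J]\le3PQ\le3(0.072P+0.54Q)(P+Q)\le0.216P+1.62Q=\E[b_T(z)].
\]
The middle inequality says that $0.072P^2-0.388PQ+0.54Q^2\ge0$. It holds because $0.388^2<4\cdot0.072\cdot0.54$.

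{\bf Case 3: $s<1$.} Now $2<\ell\le3$. Call a value {\em early} if it lies in $[1,2]$, {\em middle} if it lies in $(2,\ell]$, and {\em late} if it exceeds $\ell$. By \eqref{eq:S}, two values of the same class have $S=0$. A pair with exactly one late value has $S\le3$. An early $x$ and a middle $y$ have $S\le2+y$.

Let $u=\Pr[z>2]$ and $w=\Pr[z>\ell]$. Let $\kappa=2+\E[z\mid z\text{ middle}]\in[4,5]$, taking $\kappa=4$ if $u=w$. Then
\begin{align*}
\E[J]&\le3w(1-w)+\kappa(1-u)(u-w),\\
\E[b_T(z)]&=0.6(1-u)+\tfrac\kappa2(u-w)+1.15w.
\end{align*}
The second right-hand side minus the first equals
\[
D_\kappa=\kappa u^2-\kappa uw+3w^2-(0.6+\tfrac\kappa2)u+(\tfrac\kappa2-1.85)w+0.6.
\]
This is affine in $\kappa$, so it suffices to check the endpoints:
\begin{align*}
D_4&=4(u-\tfrac w2-0.325)^2+(2w^2-1.15w+0.1775),\\
D_5&=5(u-\tfrac w2-0.31)^2+(1.75w^2-0.9w+0.1195).
\end{align*}
The two quadratics in $w$ have discriminants $1.3225-1.42<0$ and $0.81-0.8365<0$. Hence $D_4,D_5>0$.
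\end{proof}

\subsection{Summing over the Phases}

The definition of $\beta_T(\R)$ makes sense for every real $T>0$. We write $x^+=\max\{x,0\}$.

\begin{lemma}
\label{lemma:integral}
For every input $\R$,
\[
C+|a|+\int_0^t\beta_T(\R)\,dT\le2.072\,C+2.078\,t\cdot\ind{a\ne p}.
\]
\end{lemma}
\begin{proof}
{\bf Case 1: $a=p$.} Here $|a|=d\le C$ and $t\le C$. It suffices to prove that
\[
I:=\int_0^Cb_T(C/T)\,dT\le1.072\,C-d.
\]
The three ranges of $s$ in the definition of $b_T$ are $T<2d/3$, $2d/3\le T\le d$, and $T>d$. The conditions $z\le\ell$, $z>1+s$, and $z\le2$ mean $T\ge(C+d)/3$, $T<C-d$, and $T\ge C/2$, respectively.

{\bf Case 1.1: $d\le C\le2d$.} We have
\[
I=0.072(2d-C)+1.62\,(C-5d/3)^++0.6(C-d).
\]
This is convex in $C$. It equals $0.072d$ at $C=d$ and $1.14d$ at $C=2d$. The linear function $1.072C-d$ equals $0.072d$ and $1.144d$ at these points, so the bound holds.

{\bf Case 1.2: $C>2d$.} Splitting the integral at $d$, $(C+d)/3$, and $C/2$ gives
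\begin{align*}
I&=0.54d+1.15\cdot\frac{C-2d}3+\int_{(C+d)/3}^{C/2}\Big(1+\frac C{2T}\Big)dT+0.3C\\
&=1.14d+0.85(C-2d)+\frac C2\Big(\ln\frac32-\ln\Big(1+\frac dC\Big)\Big).
\end{align*}
By concavity, $\ln(1+x)\ge2x\ln\frac32$ for $0\le x\le\frac12$. So the last term is at most $\frac12(C-2d)\ln\frac32\le0.203(C-2d)$. Therefore
\[
I\le1.14d+1.053(C-2d)\le1.144d+1.072(C-2d)=1.072C-d.
\]

{\bf Case 2: $a\ne p$.} The charge $b_T(\infty)$ is $0$ for $T<2d/3$, is $1.62$ for $2d/3\le T\le d$, and is $1.15$ for $T>d$. Its integral over $[0,t]$ is at most $0.54t$ if $t\le d$, and equals $0.54d+1.15(t-d)$ otherwise. In both cases it is at most $1.15t$. The second term of $\beta_T$ integrates to $(3t-C-|a|)^+$. By \eqref{eq:basic}, the left-hand side of the lemma is at most
\[
\max\{C+|a|,3t\}+1.15t\le2C+2.15t\le2.072C+2.078t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:prior}]
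Combine \eqref{eq:K} with Lemmas~\ref{lemma:arrived} and~\ref{lemma:future}. Since $\beta_T\ge0$, every phase satisfies
\[
\E[\Phi_{4T}-\Phi_T\mid\omega]\le\E\big[\,T\beta_T(\R)\,\ind{T<t}\mid\omega\,\big].
\]
Summing over the phases gives
\[
\E[\tau]\le\E\Big[C+T^*+\sum_{\text{phases }T<t}T\beta_T(\R)\Big].
\]
Now fix $\R$ and average over $\omega$, which is independent of $\R$. We have $T^*=4^\xi(C+|a|)/3$ with $\xi$ uniform in $[0,1)$, so $\E_\omega[T^*]=(C+|a|)/\ln4$. For any measurable $f\ge0$, the substitution $T=4^{j+\omega}$ gives
\[
\E_\omega\Big[\sum_{j\in\mathbb Z}f(4^{j+\omega})\Big]=\frac1{\ln4}\int_0^\infty f(T)\,\frac{dT}T.
\]
Hence
\[
\E[\tau]\le\E\Big[C+\frac1{\ln4}\Big(C+|a|+\int_0^t\beta_T(\R)\,dT\Big)\Big].
\]
Apply Lemma~\ref{lemma:integral}, and note that $1+2.072/\ln4<2.495$ and $2.078/\ln4<1.5$.
\end{proof}

\section{$2.495$-Competitive Algorithm in Any Metric with Perfect Predictions}
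\label{section:perfect}

We now pass to adversarial inputs. The argument is the minimax principle, together with a compactness step because there are infinitely many inputs. We keep the error term for use in the next section.

\begin{theorem}
\label{theorem:perfect}
For any metric, any $k\ge1$, and any predictions $p_1,\dots,p_n$, there is a randomized online algorithm $ON$ such that, for every input $\R$ with these predictions,
\[
\E[ON(\R)]\le B(\R):=2.495\cdot OPT(\R)+1.5\sum_{i:\,a_i\ne p_i}t_i.
\]
In particular, $ON$ is $2.495$-competitive when the predictions are perfect.
\end{theorem}
\begin{proof}
{\bf Step 1: a compact space of algorithms.}
For an input $\R$, let $\Gamma(\R)$ be the union of the fixed shortest paths between the points $o,p_1,\dots,p_n,a_1,\dots,a_n$. This set is compact. Let $X_\R$ be the set of $k$-tuples of $1$-Lipschitz curves $[0,\infty)\to\Gamma(\R)$ that start at $o$, with the topology of uniform convergence on bounded intervals. By the Arzel\`a--Ascoli theorem, $X_\R$ is compact and metrizable.

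Let $X\subseteq\prod_\R X_\R$ be the set of deterministic online algorithms whose schedules lie in these spaces. Each requirement that two schedules agree on an interval $[0,T]$ is a closed condition. So $X$ is a compact Hausdorff space by Tychonoff's theorem.

On input $\R$, Algorithm~\ref{algorithm:prior} travels only between $o$, predicted locations, and locations of requests that have arrived. Generate its random choices from $\omega$ and a sequence of independent uniform numbers. Fixing these numbers then yields a member of $X$ with finite cost on every input.

{\bf Step 2: finitely many inputs.}
Let $F$ be a finite set of inputs and let $\varepsilon>0$. We claim that some finitely supported distribution on $X$ has expected cost less than $B(\R)+\varepsilon$ on every $\R\in F$.

Let $V\subseteq\mathbb R^F$ be the set of cost vectors of the members of $X$ that have finite cost on $F$. If the claim fails, the convex hull of $V$ is disjoint from the open convex set
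\[
W=\{v:v_\R<B(\R)+\varepsilon\text{ for all }\R\in F\}.
\]
Then some nonzero vector $\pi$ satisfies $\pi\cdot v\ge\pi\cdot v'$ for all $v\in V$ and $v'\in W$. Since $W$ is unbounded below in every coordinate, $\pi\ge0$. Scale $\pi$ to be a probability distribution. Every $v\in V$ now satisfies $\pi\cdot v\ge\E_\pi[B(\R)]+\varepsilon$.

On the other hand, summing Theorem~\ref{theorem:prior} over $i$ shows that Algorithm~\ref{algorithm:prior} for $\pi$ has expected cost at most $\E_\pi[B(\R)]$. Some fixing of its random choices therefore gives $v\in V$ with $\pi\cdot v\le\E_\pi[B(\R)]$. This contradiction proves the claim.

{\bf Step 3: all inputs.}
The cost of a schedule is lower semicontinuous on $X_\R$. Indeed, if a convergent sequence of schedules visits $a_i$ at times $\sigma_m\ge t_i$ with $\sigma_m\to\sigma$, then the limit schedule visits $a_i$ at time $\sigma\ge t_i$. Since $X_\R$ is compact and metrizable, the cost is an increasing limit of continuous functions.

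The Radon probability measures on $X$ form a weak-$*$ compact set. By monotone convergence, the expected cost on $\R$ is a supremum of continuous functions of the measure. Hence the measures whose expected cost on $\R$ is at most $B(\R)+\varepsilon$ form a closed set $Y_{\R,\varepsilon}$. By Step 2, any finitely many of these sets have a common point. By compactness, some measure lies in $Y_{\R,\varepsilon}$ for all $\R$ and all $\varepsilon>0$. This measure is the required algorithm.
\end{proof}

\section{$\min\{2.5+O(\eta),4\}$-Competitive Algorithm in Any Metric with Imperfect Predictions}
\label{section:imperfect}

Theorem~\ref{theorem:perfect} already tolerates errors, but it charges a tiny error as much as a large one. We repair this by treating a nearly correct prediction as correct and adding a short detour. The decision is made when the request arrives, so no error bound is needed in advance.

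\begin{theorem}
\label{theorem:imperfect}
For any metric, any $k\ge1$, and any predictions $p_1,\dots,p_n$, there is a randomized online algorithm $ON$, given no bound on the errors, such that every input $\R$ with these predictions satisfies
\[
\E[ON(\R)]\le2.5\cdot OPT(\R)+1.5\sum_{i=1}^n\min\{t_i,\,1400\,n\Delta_i\}.
\]
In particular, $ON$ is $\min\{2.5+2100\,\eta,\,4\}$-competitive.
\end{theorem}
\begin{proof}
Call $r_i$ {\em close} if $1400\,n\Delta_i\le t_i$, and {\em far} otherwise. Let $\widetilde\R$ be obtained from $\R$ by moving every close request to its predicted location. This input can be generated online. Let $D=2\sum_{r_i\text{ close}}\Delta_i$. Since $\sum_it_i\le OPT(\R)$, we have $nD\le OPT(\R)/700$.

Take the optimal schedule of $\R$. Whenever it serves a close request $r_i$, insert a round trip from $a_i$ to $p_i$. The result serves $\widetilde\R$ and delays each request by at most $D$. So $OPT(\widetilde\R)\le OPT(\R)+nD$.

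The algorithm $ON$ simulates the algorithm of Theorem~\ref{theorem:perfect} on $\widetilde\R$. Each real server follows the trajectory of its simulated copy. Where the copy serves a close request $r_i$, the real server inserts a round trip from $p_i$ to $a_i$, and then resumes the trajectory with the accumulated delay. A real server is never ahead of its copy, so $ON$ is online. Each request is served at most $D$ later than in the simulation.

Only the far requests are mispredicted in $\widetilde\R$. Hence
\begin{align*}
\E[ON(\R)]&\le2.495\,\big(OPT(\R)+nD\big)+1.5\sum_{r_i\text{ far}}t_i+nD\\
&\le2.5\cdot OPT(\R)+1.5\sum_{r_i\text{ far}}t_i,
\end{align*}
because $3.495/700<0.005$. A far request has $t_i=\min\{t_i,1400\,n\Delta_i\}$, which gives the stated inequality. The sum in that inequality is at most $\sum_it_i\le OPT(\R)$, and it is also at most $1400\,n\sum_i\Delta_i=1400\,\eta\cdot OPT(\R)$. This gives the competitive ratio.
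\end{proof}

\section{Concluding Remarks}

We have shown that perfect location predictions give a randomized ratio of $2.495$ for online TRP in every metric, where the best known ratio without predictions is $2.821$. A ratio of $2.5$ can be combined with a guarantee of $4$ under arbitrary, unknown location errors. We have also raised the randomized lower bound in the original model from $7/3$ to $1+\sqrt2$.

The main question left open is whether the optimal ratios of the two models differ. A lower bound above $2.495$ in the original model would settle it, and so would an upper bound below $1+\sqrt2$ with perfect predictions. A sharper analysis of Algorithm~\ref{algorithm:prior} cannot give the latter: on a single correctly predicted request that arrives at time $0$ away from $o$, its ratio is $1+2/\ln4>2.44$. The optimal ratio with perfect predictions lies between $3/2$ and $2.495$. It also remains open to obtain comparable bounds deterministically, in polynomial time, or when the number of requests is itself mispredicted.

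\end{document}
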